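# Robust Alternating Minimization for Complex Gaussian Phase Retrieval: A Sharp Worst-Case Threshold for Outliers on a Fixed Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Lee proved that robust alternating minimization (Robust-AM) converges locally for real Gaussian phase retrieval when at most a quarter of the measurements are outliers. We determine how far such a guarantee can extend to complex Gaussian measurements. The outliers have a fixed support and arbitrary values, and the number of measurements is at least a large constant times the dimension. The largest tolerable outlier fraction is $2/(2+\pi)\approx0.389$. Below it, Robust-AM converges locally, and we find its exact worst-case contraction factor in the limit of small error and large oversampling. Above it, every starting direction is a fixed point for some choice of outliers. Above $\sqrt2-1\approx0.414$, a single choice of outliers sends all but an exponentially small fraction of the starts in a small ball around the signal to a wrong limit. The Gauss-Newton method for the same loss, which coincides with Robust-AM for real data, converges locally for every fraction below $1/2$.

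**Index Terms.** Phase retrieval, outliers, least absolute deviation, alternating minimization, breakdown point.

## I. Introduction

In robust phase retrieval one seeks a signal $x_\star\in\mathbb C^d$, up to a global phase, from data

$$b_i=\begin{cases}\xi_i,& i\in I_{\rm out},\\ |\langle a_i,x_\star\rangle|,& i\in I_{\rm in}=[m]\setminus I_{\rm out}.\end{cases}\tag{1}$$

The vectors $a_i$ are known. The set $I_{\rm out}$, of size $\eta m$, and the real numbers $\xi_i$ are not.

Guarantees for a constant outlier fraction $\eta$ are available for median truncation [2], linear programming [3] and the prox-linear method [4]. Limits are known as well. Hand [5] observed that no method tolerates $\eta=1/2$, since the outliers can be the measurements of a second signal. For real data and an adversarial support, Huang, Li and Xu [6] showed that the global minimizer of the least absolute deviation (LAD) amplitude loss has the sharp threshold $\eta\approx0.2043$.

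Kim and Lee [1] proposed Robust-AM, an LAD analogue of the Gerchberg–Saxton iteration [7], and derived it as a Gauss-Newton method. They pose the problem over both fields. Their theorem gives local linear convergence for real Gaussian measurements, a fixed support and $\eta\le1/4$.

Less is known for complex measurements, which are the ones that arise in optics. Waldspurger [8] analyzed least-squares alternating minimization without outliers. Qian et al. [9] proved that a smoothed $\ell_p$ version approaches its set of KKT points, which does not imply recovery. The quantile method of [10] treats independent dense noise. We know of no earlier recovery guarantee or lower bound for complex Robust-AM.

This paper gives both, and they meet at $\eta_c=2/(2+\pi)$. Over $\mathbb C$, alternating minimization and Gauss-Newton are different algorithms, and only the first breaks down before $1/2$. It is classical that block minimization of a nonsmooth function can stall (see [11]). Our results locate the outlier fraction at which this begins to happen near the signal. They also show that for $\eta>\sqrt2-1$ it can affect almost all nearby starts.

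**Table I.** Outlier fractions for Gaussian measurements with $m\ge C_\eta d$. The iterative methods are initialized near the signal.

| Method | Field | Support | Outlier fraction |
|---|---|---|---|
| Global LAD minimizer [6] | $\mathbb R$ | adversarial | $\approx0.2043$, sharp |
| Robust-AM [1] | $\mathbb R$ | fixed | $1/4$, sufficient |
| Robust-AM (Theorems III.1, III.2) | $\mathbb C$ | fixed | $2/(2+\pi)$, sharp |
| Gauss-Newton (Proposition III.5) | $\mathbb C$ | fixed | any $\eta<1/2$ |

**Notations:** We write $\langle a,x\rangle=a^*x$ and $\|\cdot\|$ for the Euclidean norm. Let $\operatorname{ph}\zeta=\zeta/|\zeta|$, with $\operatorname{ph}0=0$, and let $\operatorname{dist}(x,z)=\min_{|\omega|=1}\|x-\omega z\|$. Gradients refer to the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The mean over an angle in $[0,2\pi]$ is denoted by $\operatorname{avg}$. For a standard complex Gaussian $\zeta$, put $\mu=\mathbb E|\zeta|=\sqrt\pi/2$ and $\mu_1=\mathbb E|\operatorname{Re}\zeta|=1/\sqrt\pi$.

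## II. Robust Alternating Minimization over $\mathbb C^d$

Robust-AM attaches the current phases to the data and solves an LAD regression:

$$x_{k+1}\in\operatorname*{argmin}_y f_{x_k}(y),\qquad f_x(y)=\frac1m\sum_{i=1}^m\big|\langle a_i,y\rangle-b_i\operatorname{ph}\langle a_i,x\rangle\big|.\tag{2}$$

Gauss-Newton instead linearizes $|\langle a_i,y\rangle|$ at $x_k$:

$$x_{k+1}\in\operatorname*{argmin}_{y:\ \operatorname{Im}\langle x_k,y\rangle=0}\ \sum_{i=1}^m\Big|\operatorname{Re}\big(\overline{\operatorname{ph}\langle a_i,x_k\rangle}\,\langle a_i,y\rangle\big)-b_i\Big|.\tag{3}$$

The constraint only removes the direction $\mathrm ix_k$, along which the objective is constant. Over $\mathbb R$, both rules are the update of [1].

By homogeneity we take $\|x_\star\|=1$. We measure the error of $x$ by

$$h(x)=\frac{x}{\langle x_\star,x\rangle}-x_\star\in x_\star^\perp,\qquad h_k=h(x_k).$$

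Its norm is the tangent of the angle between the complex lines through $x$ and $x_\star$. Since $f_{t\omega x}(\omega y)=f_x(y)$ for $t>0$ and $|\omega|=1$, we may assume $x=x_\star+h(x)$ when analyzing a step of (2).

## III. Theoretical Results

We use the complex counterparts of the assumptions in [1].

**Assumption 1:** $d\ge2$, and the $a_i$ are independent $\mathcal{CN}(0,I_d)$ vectors.

**Assumption 2:** $I_{\rm out}$ is a fixed set of size $\eta m$ with $\eta<1/2$. The values $\xi_i$ are arbitrary.

**Assumption 3:** $f_{x_k}(x_{k+1})\le\min f_{x_k}+\epsilon_k$ with $0\le\epsilon_k\le\epsilon_{\max}$. The iteration is called *exact* if $\epsilon_{\max}=0$.

The positive constants $C,c,r,K$ below depend only on $\eta$ and on the slack parameter $\gamma$. *With high probability* means with probability at least $1-e^{-cm}$ whenever $m\ge Cd$.

Define

$$\psi(t)=\frac{d}{dt}\operatorname{avg}_\phi|t+e^{\mathrm i\phi}|=\operatorname{avg}_\phi\frac{t+\cos\phi}{|t+e^{\mathrm i\phi}|}.$$

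By strict convexity, $\psi$ increases continuously from $\psi(0)=0$ to $\psi(1)=2/\pi$. For $\eta<\eta_c=2/(2+\pi)$ we may therefore set

$$\kappa=\frac{\eta}{1-\eta},\qquad \nu_\eta=\frac{1+\psi^{-1}(\kappa)}2\in[\tfrac12,1).\tag{4}$$

For example, $\nu_0=1/2$ and $\nu_{1/4}\approx0.81$.

**Theorem III.1.** *Let Assumptions 1–3 hold with $\eta<\eta_c$, and let $0<\gamma<1-\nu_\eta$. With high probability, the following holds for all $x_\star$ and all outlier values. If $\max(\|h_0\|,\epsilon_{\max})\le r$, then for every $k$,*

$$\big\|h_{k+1}-\tfrac12h_k\big\|\le\big(\nu_\eta-\tfrac12+\gamma\big)\|h_k\|+C\epsilon_k\tag{5}$$

*and $\operatorname{dist}(x_{k+1},x_\star)\le C(\|h_k\|+\epsilon_k)$. In particular, the exact iteration satisfies*

$$(1-\nu_\eta-\gamma)^k\|h_0\|\le\|h_k\|\le(\nu_\eta+\gamma)^k\|h_0\|.$$

The left inequality shows that convergence from $h_0\ne0$ is never faster than linear in this regime. The next theorem shows that neither $\nu_\eta$ nor $\eta_c$ can be improved.

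**Theorem III.2.** *Let Assumptions 1 and 2 hold, and let the iteration be exact. With high probability, the following holds for all $x_\star$.*

*(a) Let $\eta<\eta_c$ and $\gamma>0$. For every $x_0=x_\star+h_0$ with $\|h_0\|\le r$, the outliers $\xi_i=|\langle a_i,x_0\rangle|$ give $\|h_1-\nu_\eta h_0\|\le\gamma\|h_0\|$.*

*(b) Let $\eta>\eta_c$. For every unit vector $z$, the outliers $\xi_i=|\langle a_i,z\rangle|$ make $z$ the unique minimizer of $f_z$. Thus Robust-AM started at $z$ stays there.*

The threshold comes from a balance of forces. A measurement that is fitted exactly resists motion in both directions of the complex plane, with mean strength $\mu$. An inlier with a nonzero residual pulls only on the modulus. For a small error orthogonal to $x_\star$, its mean strength is $\mu_1$. The equation $\eta\mu=(1-\eta)\mu_1$ gives $\eta_c$.

In (b) the outliers depend on the start, whereas in practice the start depends on the data. This dependence does not remove the obstruction.

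**Corollary III.3.** *On the event of Theorem III.2(b), let an initializer be any continuous map from $b\in\mathbb R_+^m$ to complex lines in $\mathbb C^d$. Suppose it does not return exactly $\mathbb Cx_\star$ on the uncorrupted data. Then there are nonnegative outliers for which it returns a wrong line and exact Robust-AM never leaves that line.*

At a slightly larger fraction, the outliers need not depend on the start at all.

**Theorem III.4.** *Let Assumptions 1 and 2 hold with $\eta>\sqrt2-1$, and let $0<\gamma<1$. With high probability, the following holds for all $x_\star$, all unit $e\perp x_\star$ and all $0<\tau\le r/K$. There are nonnegative outliers such that exact Robust-AM satisfies $\operatorname{dist}(x_k,x_\star+\tau e)\to0$ from every start with*

$$K\tau\le\|h_0\|\le r,\qquad \operatorname{Re}\langle e,h_0\rangle\ge-(1-\gamma)\|h_0\|.\tag{6}$$

Take $\gamma=1/2$ and $\tau=r/(2K)$, and draw $h_0$ uniformly from the ball of radius $r$ in $x_\star^\perp$. By the usual bound on spherical caps, (6) holds with probability at least $1-2e^{-(d-1)/4}$. The final error is then $\tau$, however large $m$ is.

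These failures belong to the alternating scheme. A standard sharpness argument, as in [4], [12], shows that (3) succeeds locally on the same data.

**Proposition III.5.** *Let Assumptions 1 and 2 hold, and let $0<\gamma<1$. With high probability, for all $x_\star$, all outlier values and all $\|h_0\|\le r$, the iteration (3) satisfies $\max(\|h_{k+1}\|,\operatorname{dist}(x_{k+1},x_\star))\le\gamma\|h_k\|$.*

## IV. Proof of Theorem III.1

### A. Reduction to a fixed dimension

Let $\mathcal E(\delta)$ be the event that the uniform law in Lemma VII.1 holds, with tolerance $\delta$, for the finitely many summands and index sets used below. These summands include $|\langle a,v\rangle|$ and the increment of a term of $f_x$ under a displacement $v$. The event has high probability for each fixed $\delta$. We also require $m\ge1/\delta$. All remaining arguments are deterministic on $\mathcal E(\delta)$.

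Several claims say that a step is close to a limiting step once $\delta$ and certain scales are small. We prove them along sequences of instances, in which $m$, $d$ and the data may vary. A step involves at most four vectors: $x_\star$, a direction $e$, and two iterates. We restrict to a subspace of dimension $\min(d,4)$ containing them. After passing to a subsequence, unitary invariance lets us identify these subspaces while keeping $x_\star$ and $e$ fixed. Bounded sequences then have limit points, and the resulting smallness thresholds do not depend on $m$ or $d$.

For $a\sim\mathcal{CN}(0,I_d)$ and $w=w_0x_\star+w_\perp$, put

$$R=|\langle a,x_\star\rangle|,\qquad L(w)=\overline{\operatorname{ph}\langle a,x_\star\rangle}\,\langle a,w\rangle=Rw_0+\langle g,w_\perp\rangle.$$

Here $g$ is a standard complex Gaussian on $x_\star^\perp$, independent of $R$. For $u\perp x_\star$, define

$$X(w,u)=L(w)-\mathrm i\operatorname{Im}L(u),\qquad \Phi(w;u)=\mu^{-1}\mathbb E|X(w,u)|.$$

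Take $x=x_\star+su$ and $y=x_\star+sw$. As $s\to0$, the rotated residual of an inlier satisfies

$$\frac{R+sL(w)-R\operatorname{ph}(R+sL(u))}{s}\to X(w,u)\quad\text{a.s.}\tag{7}$$

The quotient is bounded by $|L(w)|+2|L(u)|$, because

$$\big|\zeta-|\zeta|\operatorname{ph}\zeta'\big|\le2|\zeta-\zeta'|.\tag{8}$$

So the expected moduli converge as well. For $u\ne0$ we have $X\neq0$ almost surely, and $\Phi(\cdot;u)$ is convex and $C^1$. The main estimate is the following.

**Lemma IV.1.** *Let $\eta<\eta_c$ and $\|u\|=1$. If $\|\nabla_w\Phi(w;u)\|\le\kappa$, then $\|w_\perp-u/2\|\le\nu_\eta-1/2$.*

*Proof:* See Section VIII. ∎

### B. One step

Let $x=x_\star+su$ with $\|u\|=1$, and let $f_x(y)\le\min f_x+\epsilon$. As in [1], we compare $y$ with $x_\star$ and apply the triangle inequality separately to inliers and outliers. Together with (8), this gives

$$\big((1-2\eta)\mu-2\delta\big)\|y-x_\star\|\le\frac2m\sum_{i\in I_{\rm in}}\big|\langle a_i,x_\star\rangle-b_i\operatorname{ph}\langle a_i,x\rangle\big|+\epsilon\le4(\mu+\delta)s+\epsilon.$$

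Hence, for small $\delta$, $s$ and $\epsilon$,

$$\|y-x_\star\|\le C_1(s+\epsilon),\qquad\|h(y)\|\le2C_1(s+\epsilon).\tag{9}$$

We claim that there is $\delta_0>0$ such that $\delta\le\delta_0$, $0<s\le\delta_0$ and $\epsilon\le\delta_0s$ imply

$$\|h(y)-su/2\|\le(\nu_\eta-\tfrac12+\gamma)s.\tag{10}$$

Otherwise, take counterexamples with $\delta,s,\epsilon/s\to0$. By (9), we may assume that $u$ converges and that $(y-x_\star)/s\to w$. Then $h(y)/s\to w_\perp$.

Whatever the outlier values, their contribution to $f_x$ is $(\eta\mu+\delta)$-Lipschitz. Compare $y$ with $x_\star+sw'$, divide by $s\mu$, and use (7) and $\mathcal E(\delta)$. In the limit,

$$(1-\eta)\Phi(w;u)\le(1-\eta)\Phi(w';u)+\eta\|w'-w\|\quad\text{for all }w'.$$

Thus $\|\nabla\Phi(w;u)\|\le\kappa$, and Lemma IV.1 contradicts the failure of (10).

If instead $s=0$ or $\epsilon>\delta_0s$, then (9) gives $\|h(y)-su/2\|\le C\epsilon$. So (5) holds whenever $\|h_k\|$ and $\epsilon_k$ are small. By induction, $\|h_k\|\le r+Cr/(1-\nu_\eta-\gamma)$, which stays in the required range if $r$ is small. The distance bound is (9). ∎

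## V. Proofs of Theorem III.2, Corollary III.3 and Proposition III.5

*Theorem III.2(a).* The case $h_0=0$ follows from (9). Otherwise take limits as in Section IV-B. The outliers now contribute $m^{-1}\sum_{I_{\rm out}}|\langle a_i,y-x_0\rangle|$, so every limit point $w$ minimizes

$$(1-\eta)\Phi(w;u)+\eta\|w-u\|.$$

By formula (18) below, $\nabla\Phi(\lambda u;u)=\psi(2\lambda-1)u$ for $1/2\le\lambda<1$. Hence $w=\nu_\eta u$ is a critical point of this convex function. It is the only minimizer, since the Hessian of $\Phi$ is positive definite there by Lemma VII.3. ∎

*Theorem III.2(b).* Use the subgradient inequality on the inliers:

$$\begin{aligned}f_z(z+v)-f_z(z)\ge{}&\frac1m\sum_{I_{\rm out}}|\langle a_i,v\rangle|\\&+\frac1m\sum_{I_{\rm in}}\operatorname{sign}\big(|\langle a_i,z\rangle|-b_i\big)\operatorname{Re}\big(\overline{\operatorname{ph}\langle a_i,z\rangle}\langle a_i,v\rangle\big).\end{aligned}$$

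By $\mathcal E(\delta)$ and Lemma VII.4, the right side is at least $(\eta\mu-(1-\eta)\mu_1-2\delta)\|v\|$. The coefficient is positive for $\eta>\eta_c$ and small $\delta$. ∎

*Corollary III.3.* Given outlier values $\xi$, let $z(\xi)$ be a unit vector on the line that the initializer returns. The map $\xi\mapsto(|\langle a_i,z(\xi)\rangle|)_{i\in I_{\rm out}}$ is a continuous self-map of the box $\prod_{i\in I_{\rm out}}[0,\|a_i\|]$. By Brouwer's theorem it has a fixed point, and Theorem III.2(b) applies there. If the line were $\mathbb Cx_\star$, the data would be uncorrupted, contrary to the hypothesis. ∎

*Proposition III.5.* Normalize the current iterate so that $\|x\|=1$ and $\langle x_\star,x\rangle=\cos\theta>0$. Then $x_\star$ is feasible in (3). Put $M_i(v)=\operatorname{Re}(\overline{\operatorname{ph}\langle a_i,x\rangle}\langle a_i,v\rangle)$. For feasible $v$, Lemma VII.2 gives $\mathbb E|M_i(v)|\ge\mu_1\|v\|$.

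For an inlier, $b_i-M_i(x_\star)$ lies in $[0,2|\langle a_i,x_\star-x\rangle|]$ and has mean $\mu(1-\cos\theta)$. The comparison used for (9) therefore shows that the next iterate $y$ satisfies

$$\big((1-2\eta)\mu_1-2\delta\big)\|y-x_\star\|\le\mu\theta^2+4\delta\theta.$$

Choosing $r$ and $\delta$ small completes the proof. ∎

## VI. Proof of Theorem III.4

### A. The outliers and the limiting steps

Write $L(e)=P+\mathrm iQ$, and let $Z$ be the event $\{|Q|>|P|\}$. Set $J=1$ on $Z$ and $J=2$ otherwise. In polar coordinates one finds

$$\mathbb E[1_Z|Q|]=\mathbb E[1_{Z^c}|P|]=\mu_1/\sqrt2.$$

Let $p_1=\sqrt2-1$, let $p_2\in(0,\eta-p_1)$ be a small constant, and put $p_0=1-p_1-p_2=\sqrt2p_1-p_2$. Fix disjoint sets $I_1,I_2\subset I_{\rm out}$ of sizes $\lfloor p_1m\rfloor$ and $\lfloor p_2m\rfloor$. With $R_i,P_i,J_i$ computed from $a_i$, define

$$\xi_i=\begin{cases}|\langle a_i,x_\star+J_i\tau e\rangle|,&i\in I_1,\\(1+\operatorname{sign}P_i)R_i,&i\in I_2,\\R_i,&\text{otherwise.}\end{cases}\tag{11}$$

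The rows in $I_2$ will turn the error toward $e$. The rows in $I_1$ will then stop the iterates at $z=x_\star+\tau e$.

For $0\le t<\infty$, let

$$\begin{aligned}H_t(w;u)&=p_0\mathbb E|X(w,u)|+p_1\mathbb E|X(w,u)-tJP|-p_2\mu_1\operatorname{Re}\langle e,w\rangle,\\H_\infty(w;u)&=p_1\mathbb E[1_Z|X(w,u)|]+(p_1/\sqrt2-2p_2)\mu_1\operatorname{Re}\langle e,w\rangle.\end{aligned}$$

When $H_t(\cdot;u)$ has a unique minimizer, we call it $T_t(u)$. When this is nonzero, we put $N_t(u)=T_t(u)/\|T_t(u)\|$.

**Lemma VI.1.** *Consider exact steps from $x=x_\star+h(x)$ to $y$ on $\mathcal E(\delta)$, along a sequence with $\delta,\tau,s\to0$ and $\tau/s\to t\in[0,\infty]$. Let $\bar h=0$ if $t<\infty$, and $\bar h=\tau e$ if $t=\infty$. Suppose $(h(x)-\bar h)/s\to u$ and $T_t(u)$ is defined. Then $(y-x_\star-\bar h)/s$ and $(h(y)-\bar h)/s$ both tend to $T_t(u)$.*

*Proof:* Consider the convex functions

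$$w\mapsto\big[f_x(x_\star+\bar h+sw)-f_x(x_\star+\bar h)\big]/s.$$

Each summand is bounded by $|L(w)|$. On $\mathcal E(\delta)$ we may replace sums by expectations at a cost of $O(\delta)\|w\|$, and dominated convergence applies. It remains to find the limit of each kind of summand.

Let $t<\infty$. As in (7), the rotated residual divided by $s$ tends to $X(w,u)$ for an uncorrupted row, and to $X(w,u)-tJP$ for a row in $I_1$. A row in $I_2$ has rotated residual $-R\operatorname{sign}P+o(1)$, so its summand tends to $-\operatorname{sign}(P)\operatorname{Re}L(w)$.

Let $t=\infty$. A row of $I_1$ satisfying $Z$ is fitted exactly by $z$, and its summand tends to $|X(w,u)|-|X(0,u)|$. For every other row, $|\langle a,z\rangle|-b$ is almost surely of larger order than $s$. Its sign is eventually $\operatorname{sign}P$ for an uncorrupted row and $-\operatorname{sign}P$ otherwise. The summand tends to this sign times $\operatorname{Re}L(w)$. These rows contribute $(p_0-p_1/\sqrt2-p_2)\mu_1\operatorname{Re}\langle e,w\rangle$, which is the linear term of $H_\infty$.

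In both cases the functions converge pointwise to $H_t(\cdot;u)-H_t(0;u)$. By convexity, their minimizers converge to $T_t(u)$. The symmetry $g\mapsto-g$ shows that $T_t(u)\perp x_\star$, which gives the claim about $h(y)$. ∎

Reflecting the remaining Gaussian coordinates shows that $T_t(u)$ lies in the complex span of $e$ and $u$. If $u\in\mathbb Re$, complex conjugation in a basis containing $x_\star$ and $e$ is a further symmetry. In that case, by convexity, a minimizer over $\mathbb Re$ is a global minimizer.

### B. Far from $z$, the error turns toward $e$

Let $\|u\|=1$ and $\chi=\operatorname{Re}\langle e,u\rangle$. Write $w=(u+v)/2$ with $v\perp x_\star$. By (18), $w$ minimizes $H_0(\cdot;u)$ when

$$\nabla_v\operatorname{avg}_\phi\|v+e^{\mathrm i\phi}u\|=\beta e,\qquad\beta=\frac{2p_2}{\pi(1-p_2)}.$$

The average is smooth near $v=0$ and equals $1+\|v\|^2/2-|\langle u,v\rangle|^2/4+O(\|v\|^3)$. The implicit function theorem gives $v=\beta(e+\langle u,e\rangle u)+O(\beta^2)$. Therefore

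$$N_0(u)=u+\beta V(u)+O(\beta^2),\qquad V(u)=e-\chi u+\mathrm i(\operatorname{Im}\langle u,e\rangle)u,\tag{12}$$

where the remainder is measured in $C^1$ on the unit sphere of $x_\star^\perp$. Note that $\|V\|\le2\sqrt{1-\chi^2}$ and $\operatorname{Re}\langle e-\chi u,V\rangle\ge1-\chi^2$.

We have $X(w,u)-tJP=X(w-tJe,u-tJe)$. So by Lemma VII.3, $H_t(w;u)$ is jointly $C^2$ near $w=u/2$, $t=0$, with positive definite Hessian in $w$. Hence, for small $p_2$, there is $t_0\in(0,0.1]$ such that (12) also holds for $N_t$ when $t\le t_0$, and $0.4\le\|T_t(u)\|\le0.6$.

By symmetry $N_t(\pm e)=\pm e$, and also $V(\pm e)=0$. The remainder in (12) thus vanishes at $\pm e$, so it is $O(\beta^2\sqrt{1-\chi^2})$. With $\Delta=N_t(u)-u$, and $p_2$ small, we obtain

$$\operatorname{Re}\langle e,N_t(u)\rangle-\chi=\operatorname{Re}\langle e-\chi u,\Delta\rangle-\frac\chi2\|\Delta\|^2\ge\frac\beta2(1-\chi^2)\qquad(t\le t_0).\tag{13}$$

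### C. On the axis, the iterates never pass $z$

Let $D>1$. On the real axis,

$$H_1(Se;De)=p_0\mathbb E|SP+\mathrm i(S-D)Q|+p_1\mathbb E|(S-J)P+\mathrm i(S-D)Q|-p_2\mu_1S.$$

With $l=D-1$, the derivative at $S=1$ is

$$p_0\mathbb E\frac{P^2-lQ^2}{\sqrt{P^2+l^2Q^2}}-p_1\mathbb E[1_Z|Q|]-p_1\mathbb E\Big[1_{Z^c}\frac{P^2+lQ^2}{\sqrt{P^2+l^2Q^2}}\Big]-p_2\mu_1.$$

If $l\le1$, the first fraction is at most $|P|$ and the second is at least $|P|$. The derivative is then at most $(p_0-\sqrt2p_1-p_2)\mu_1=-2p_2\mu_1<0$. If $l\ge1$, the first expectation is nonpositive, because the first term of $H_1$ is convex and symmetric about $D/2\ge1$. The derivative is again negative.

At $S=D$, the rows in $Z$ contribute a positive derivative, and the contribution of $Z^c$ is $p_1\mu/2$-Lipschitz. The left derivative is therefore at least $(p_0-p_2)\mu_1-p_1\mu/2$. This is positive for small $p_2$, since $\sqrt2>\pi/4$.

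So there is a minimizer $S(D)e$ with

$$1<S(D)<D.\tag{14}$$

It is unique, because the first term of $H_1$ has positive definite Hessian there by Lemma VII.3. Uniqueness makes $S$ continuous. By (14) and Dini's theorem, the iterates $S^n(D)$ decrease to $1$, uniformly on compact subsets of $(1,\infty)$.

### D. Near $z$, a cone is invariant

On the real axis,

$$H_\infty(\lambda e;e)=p_1\mathbb E\big[1_Z\big(|\lambda P+\mathrm i(\lambda-1)Q|+\lambda|Q|\big)\big]-2p_2\mu_1\lambda.$$

The first term does not depend on $p_2$. It is strictly convex and has derivative zero at $\lambda=0$. Hence the minimizer $\lambda$ is positive and tends to $0$ with $p_2$.

By Lemma VII.3 with $W=1_Z$, the map $T_\infty$ is defined and $C^1$ near $e$, and $T_\infty(e)=\lambda e$. Its derivative in a direction $\dot u$ is the minimizer over $\dot w$ of the quadratic form (16). So it multiplies $\mathrm ie$ by $m_1$, and vectors orthogonal to $x_\star$ and $e$ by $m_2$, where

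$$m_1=\lambda\frac{\mathbb E[1_ZP^2B/|X|^3]}{\mathbb E[1_ZB^2/|X|^3]},\qquad m_2=\lambda^2\frac{\mathbb E[1_ZP^2/|X|^3]}{\mathbb E[1_Z/|X|]}.$$

Here $X=\lambda P+\mathrm i(\lambda-1)Q$ and $B=\lambda P^2-(1-\lambda)Q^2$. On $Z$ we have $|X|\ge(1-\lambda)|P+\mathrm iQ|/\sqrt2$. Dominated convergence as $\lambda\to0$ gives

$$\frac{m_1}\lambda\to-\frac{\mathbb E[1_ZP^2/|Q|]}{\mathbb E[1_Z|Q|]}\in(-1,0),\qquad\frac{m_2}\lambda\to0.$$

We now fix $p_2$ small enough for parts B and C, and so that $\lambda<1/4$ and $|m_1|,|m_2|<\lambda$. Then $N_\infty$ is a strict contraction toward $e$ on a spherical cap $\|u-e\|\le\gamma_1$, on which $\lambda/2\le\|T_\infty(u)\|\le1/2$.

By Lemma VI.1 and compactness of the cap, there is $r_1>0$ with the following property for all small $\delta$ and $\tau$. One step maps

$$\mathcal C=\{\tau e+su:\ 0<s\le r_1\tau,\ u\perp x_\star,\ \|u\|=1,\ \|u-e\|\le\gamma_1\}$$

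into itself, shrinks $s$ by a factor of at most $3/4$, and gives $\operatorname{dist}(y,z)\le s$. Thus $\operatorname{dist}(x_k,z)\to0$ as soon as some $h_k$ lies in $\mathcal C$.

### E. Every start in (6) reaches the cone

By part C, choose $n$ such that $1<S^n(D)\le1+r_1/2$ for all $D\in[3,1/t_0]$. The points $S^n(D)e$ form a compact subset of the interior of $\mathcal C/\tau$. Apply Lemma VI.1 $n$ times with $s=\tau$. By compactness, there is $\gamma_2\in(0,\gamma]$ such that, for all small $\delta$ and $\tau$, any iterate with

$$3\le\|h_k\|/\tau\le1/t_0,\qquad\chi_k:=\operatorname{Re}\langle e,h_k\rangle/\|h_k\|\ge1-2\gamma_2$$

is in $\mathcal C$ after $n$ further steps.

Next take $\delta$ and $r$ small. By Lemma VI.1 and (13), whenever $\tau/t_0\le\|h_k\|\le r$,

$$0.3\le\frac{\|h_{k+1}\|}{\|h_k\|}\le0.7,\qquad\chi_{k+1}\ge\chi_k+\frac\beta2(1-\chi_k^2)-\frac{\beta\gamma_2}4.$$

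While $|\chi_k|\le1-\gamma_2$, each such step raises $\chi_k$ by at least $\beta\gamma_2/4$. No such step lowers it by more than $\gamma_2$. Since $\chi_0\ge-1+\gamma$, after $k_0=\lceil8/(\beta\gamma_2)\rceil$ such steps we have $\chi_k\ge1-2\gamma_2$, and further such steps preserve this bound.

Set $K=0.3^{-k_0}/t_0$. Under (6), more than $k_0$ steps occur before $\|h_k\|$ first falls below $\tau/t_0$. At that time $\|h_k\|/\tau\ge0.3/t_0\ge3$. Hence $h_{k+n}\in\mathcal C$. ∎

## VII. Supporting Lemmas

**Lemma VII.1.** *Let $F:\mathbb C^4\times\mathbb R^2\to\mathbb R$ be semialgebraic with $|F(\zeta_1,\dots,\zeta_4;t)|\le|\zeta_4|$. Fix $I\subset[m]$ and $\delta>0$, and write $F_i=F(\langle a_i,v_1\rangle,\dots,\langle a_i,v_4\rangle;t)$. There are $C,c>0$, depending only on $F$ and $\delta$, such that for $m\ge Cd$, with probability at least $1-e^{-cm}$,*

$$\Big|\frac1m\sum_{i\in I}(F_i-\mathbb EF_i)\Big|\le\delta\|v_4\|\quad\text{for all }v_1,\dots,v_4,t.\tag{15}$$

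*Proof:* We use two published facts.

- A class of sets with $k$ real parameters, defined by a Boolean formula in $n$ polynomial inequalities of degree at most $D$, has VC dimension at most $2k\log_2(8eDn)$ [13].
- For a class of VC dimension $V$, the expected uniform deviation of the empirical measure of $N$ samples is $O(\sqrt{V/N})$ [14, Section 8.3].

By the first, the level sets $\{a:F>s\}$ form a class of VC dimension $O_F(d)$. Fix $\delta'>0$. By the second fact and the bounded difference inequality, their counts over $I$ are all within $\delta'm$ of their means, with the required probability.

Integrating over levels shows that the truncation of $F/\|v_4\|$ to $[-M,M]$ has deviation at most $2M\delta'$. With the required probability, the matrix with rows $a_i^*$ also has norm at most $2\sqrt m$. Second moments then bound the empirical and expected truncation errors by $4/M$ and $1/M$. Take $M=10/\delta$ and $\delta'=\delta/(4M)$. ∎

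**Lemma VII.2.** *Let $R^2$ be standard exponential, and let $N\sim\mathcal N(0,1/2)$ be independent of $R$. For $a,\sigma\ge0$, with the case $\sigma=0$ understood by continuity,*

$$\mathbb E|aR+\sigma N|=\mu_1\big(\sigma+a\arctan(a/\sigma)\big)\ge\mu_1\sqrt{a^2+\sigma^2}.$$

*Proof:* The two sides of the identity agree at $\sigma=0$. The $\sigma$-derivative of the left side is $\mu_1\mathbb Ee^{-a^2R^2/\sigma^2}=\mu_1\sigma^2/(\sigma^2+a^2)$, which is also that of the right side. The inequality follows from $\arctan(a/\sigma)\ge a/\sqrt{a^2+\sigma^2}$. ∎

**Lemma VII.3.** *Let $e\perp x_\star$ be a unit vector, and write $L(e)=P+\mathrm iQ$. Let $W\ge0$ be a bounded function of $(|P|,|Q|)$ with $\mathbb EW>0$. Then $\mathbb E[W|X(w,u)|]$ is $C^2$ on the set $\{\|2w_\perp-u\|<\|u\|\}$.*

*Let $0<\lambda<1$ and $B=\lambda P^2-(1-\lambda)Q^2$. Consider a direction $\dot w=\alpha x_\star+(a+\mathrm ib)e+w'$, $\dot u=\mathrm ib'e+u'$, where $a,b,b'$ are real and $w',u'\perp x_\star,e$. The second derivative at $(\lambda e,e)$ in this direction is*

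$$\begin{aligned}\mathbb E\frac W{|X|^3}\Big[&\lambda^2P^2(\operatorname{Im}\alpha)^2+(1-\lambda)^2Q^2(\operatorname{Re}\alpha)^2+a^2P^2Q^2+(bB-b'\lambda P^2)^2\\&+\tfrac12(1-\lambda)^2Q^2\|w'\|^2+\tfrac12\lambda^2P^2\|w'-u'\|^2\Big].\end{aligned}\tag{16}$$

*In particular, the Hessian in $w$ is positive definite there.*

*Proof:* On the stated set, (17) below shows that $X$, given $R$, is a nondegenerate planar Gaussian. Its density is locally uniformly bounded, so $1/|X|$ is locally bounded in $L^{3/2}$. The second derivative of $|X|$ along $\dot X$ is

$$\frac{(\operatorname{Im}\bar X\dot X)^2}{|X|^3}\le\frac{|\dot X|^2}{|X|},$$

which is locally uniformly integrable by Hölder's inequality. The same bound holds for the smooth functions $(|X|^2+\varepsilon)^{1/2}$. Letting $\varepsilon\to0$ proves smoothness and justifies differentiating under the expectation.

At $(\lambda e,e)$ we have $X=\lambda P+\mathrm i(\lambda-1)Q$ and

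$$\begin{aligned}\operatorname{Im}\bar X\dot X={}&R\big(\lambda P\operatorname{Im}\alpha+(1-\lambda)Q\operatorname{Re}\alpha\big)+aPQ+(bB-b'\lambda P^2)\\&+(1-\lambda)Q\operatorname{Re}\langle g,w'\rangle+\lambda P\operatorname{Im}\langle g,w'-u'\rangle.\end{aligned}$$

After squaring, each cross term is odd in $P$, odd in $Q$, or linear in the other coordinates of $g$. These terms have mean zero, and (16) follows. ∎

**Lemma VII.4.** *For unit vectors $z,x_\star$ and every $v$,*

$$\Gamma(v):=\mathbb E\Big[\operatorname{sign}\big(|\langle a,z\rangle|-|\langle a,x_\star\rangle|\big)\operatorname{Re}\big(\overline{\operatorname{ph}\langle a,z\rangle}\langle a,v\rangle\big)\Big]$$

*satisfies $|\Gamma(v)|\le\mu_1\|v\|$.*

*Proof:* Let $\theta=\arccos|\langle x_\star,z\rangle|$. If $\theta=0$, then $\Gamma=0$. Otherwise $\Gamma$ is the derivative at $z$ of $\mathbb E\big||\langle a,\cdot\rangle|-|\langle a,x_\star\rangle|\big|$. On the unit sphere this function depends only on $\theta$, and we denote it by $\Lambda(\theta)$.

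To compute $\Lambda$, take $d=2$ and identify complex lines with points of $\mathbb S^2$ by the Hopf map. Then $|\langle a,z\rangle|=\|a\|\,k(\hat a\cdot\hat z)$, where $k(t)=\sqrt{(1+t)/2}$. The point $\hat a$ is uniform and independent of $\|a\|$, and $\mathbb E\|a\|=3\mu/2$.

Let $n$ be the unit vector along $\hat z-\hat x_\star$, so that $n\cdot\hat z=\sin\theta$. Reflection in $n^\perp$ exchanges $\hat z$ and $\hat x_\star$. Hence

$$\Lambda(\theta)=3\mu\,\mathbb E[\operatorname{sign}(\hat a\cdot n)\,k(\hat a\cdot\hat z)].$$

Keep $\hat z$ fixed and rotate $n$. The derivative is an integral over the great circle $n^\perp$:

$$\Lambda'(\theta)=3\mu\operatorname{avg}_\phi\big[\cos\phi\;k(\cos\theta\cos\phi)\big].$$

Only the odd part of $k$ contributes, and its Taylor coefficients are positive. Thus $0\le\Lambda'(\theta)\le\Lambda'(0)\cos\theta$. Since $\Lambda'(0)=3\mu\cdot2/(3\pi)=\mu_1$, we also get $\Lambda(\theta)\le\mu_1\sin\theta$.

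The angle $\theta$ is $1$-Lipschitz on the unit sphere, so the tangential part of $\Gamma$ has norm at most $\Lambda'(\theta)$. Exchanging $z$ and $x_\star$ shows that the radial part is $\Gamma(z)=\Lambda(\theta)/2$. Therefore $\|\Gamma\|^2\le\mu_1^2(\cos^2\theta+\frac14\sin^2\theta)\le\mu_1^2$. ∎

## VIII. Proof of Lemma IV.1

Write $w=(\alpha x_\star+u+v)/2$ with $v\perp x_\star$, and put $\Psi(\alpha,v)=2\Phi(w;u)$. Then $\nabla\Psi=\nabla_w\Phi$, and we must show that $\|v\|\le\psi^{-1}(\kappa)$.

*Step 1: a formula for $\Psi$.* We have $2X=\alpha R+\langle g,v\rangle+\overline{\langle g,u\rangle}$. Hence

$$\operatorname{Re}(2e^{-\mathrm i\theta}X)\overset{d}{=}\operatorname{Re}(e^{-\mathrm i\theta}\alpha)R+\sigma_\theta N,\qquad\sigma_\theta=\|v+e^{2\mathrm i\theta}u\|.\tag{17}$$

Let $c_\theta=|\cos(\theta-\arg\alpha)|$ and $a_\theta=|\alpha|c_\theta$. The identity $|\zeta|=\frac\pi2\operatorname{avg}_\theta|\operatorname{Re}(e^{-\mathrm i\theta}\zeta)|$ and Lemma VII.2 give

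$$\Psi(\alpha,v)=\operatorname{avg}_\theta\big[\sigma_\theta+a_\theta\arctan(a_\theta/\sigma_\theta)\big].\tag{18}$$

For $\alpha=0$, this is the mean distance from $v$ to the circle $\{e^{\mathrm i\phi}u\}$. In Steps 2 and 3 we prove that

$$\|\nabla\Psi(\alpha,v)\|\ge\psi(t)\qquad\text{whenever }t=\|v\|\in(0,1).\tag{19}$$

*Step 2: the case $\alpha=0$.* Fix the direction of $v$ and let $\chi=|\langle u,v\rangle|/t\le1$. Then $\sigma_\theta^2=1+t^2+2t\chi\cos(2\theta+\theta_1)$ for some $\theta_1$, and

$$\partial_t\sigma_\theta=\frac1{2t}\Big(\sigma_\theta-\frac{1-t^2}{\sigma_\theta}\Big).$$

The right side is concave in $\sigma_\theta^2$. Its average is therefore an even concave function of $\chi\in[-1,1]$, and is smallest at $\chi=1$. Using also $\sigma_\theta\le1+t$, we obtain

$$\operatorname{avg}_\theta\partial_t\sigma_\theta\ge\psi(t),\qquad\partial_t\sigma_\theta\le\frac{\sigma_\theta}{1+t}.\tag{20}$$

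The first inequality proves (19) for $\alpha=0$.

*Step 3: the case $\alpha\ne0$.* A nonzero $\alpha$ may lower $\partial_t\Psi$. We show that the derivative in $|\alpha|$ makes up for this loss. Put

$$q=\frac{|\alpha|}{1+t},\qquad s_\theta=\frac{a_\theta}{\sigma_\theta}\ge qc_\theta,\qquad G(s)=\arctan s+\frac s{1+s^2}.$$

By (18), $D:=\partial_{|\alpha|}\Psi=\operatorname{avg}[c_\theta G(s_\theta)]$. The function $G$ is increasing and concave on $[0,\infty)$, with $G(0)=0$ and $G(1)=(\pi+2)/4$. Since $\pi^2+2\pi>16$,

$$D\ge\frac{\pi+2}8\min(q,1)\ge\frac2\pi\min(q,1)\ge\psi(t)\min(q,1).\tag{21}$$

Next, (20) and the bound $s/(1+s^2)\le G(s)/2$ give

$$\partial_t\Psi=\operatorname{avg}\Big[\Big(1-\frac{s_\theta^2}{1+s_\theta^2}\Big)\partial_t\sigma_\theta\Big]\ge\psi(t)-q\operatorname{avg}\frac{c_\theta s_\theta}{1+s_\theta^2}\ge\psi(t)-\frac{qD}2.$$

If $D\ge\psi(t)$, then (19) is immediate. Otherwise (21) forces $q<1$ and $D\ge q\psi(t)$, and the last lower bound is positive. In that case

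$$\|\nabla\Psi\|^2\ge\big(\psi(t)-qD/2\big)^2+D^2\ge\psi(t)^2+D\big(D-q\psi(t)\big)\ge\psi(t)^2.$$

*Step 4: excluding $\|v\|\ge1$.* Let $\Sigma=\{\|\nabla\Psi\|\le\kappa\}$. The triangle inequality gives $\Psi(\alpha,v)\ge\|(\alpha,v)\|-1$. Since $\kappa<1$ and $\Psi$ is convex, $\Sigma$ is compact and $\nabla\Psi$ maps it onto the closed ball of radius $\kappa$. Each fiber is the set of minimizers of a convex function, so it is connected. A compact set that maps continuously onto a ball with connected fibers is connected.

By (18) and Jensen's inequality, the origin minimizes $\Psi$, so it lies in $\Sigma$. By (19), $\Sigma$ has no point with $\psi^{-1}(\kappa)<\|v\|<1$. Connectedness now gives $\|v\|\le\psi^{-1}(\kappa)$ on all of $\Sigma$. ∎

## IX. Conclusion

For complex Gaussian measurements, a fixed outlier support and large oversampling, the local guarantee of Kim and Lee extends to every outlier fraction below $2/(2+\pi)$ and to none above it. Below the threshold, the best possible one-step contraction factor is $\nu_\eta$. Above $\sqrt2-1$, outliers chosen without knowledge of the start defeat almost all nearby starts in high dimension. The Gauss-Newton form of the method retains local convergence up to $1/2$.

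Our constants come from compactness and are not explicit, and we do not treat $\eta=\eta_c$. For $2/(2+\pi)<\eta\le\sqrt2-1$, our counterexamples depend on the start or on the initializer. Whether one choice of outliers can trap most nearby starts in that range remains open.
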